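# The Closure Ordinals of Wadge's Fixed-Point Semantics for Definitional Higher-Order Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambidis, Rondogiannis and Symeonidou proved that Wadge's and Bezem's semantics give the same ground atoms for every definitional program. Bezem's fixed-point construction always terminates within $\omega$ steps. We determine how long Wadge's construction can take, for finite programs interpreted over the domains of all monotonic relations. Up to order two, $\omega$ steps suffice. At order $k\ge3$ the exact maximum is $\beth_{k-3}^+$. Over an infinite Herbrand universe it is attained by a one-clause predicate, and no program of any order defines that predicate in fewer steps. We also characterize all closure ordinals of order $k\geq 3$. They are the ordinals up to $\beth_{k-3}^+$ that arise as the supremum of the well-ordered initial segments of the models of a first-order sentence. Consequently, the countable ones form a cofinal subset of $\delta^1_2$, and two programs of order four take equally long if and only if the continuum hypothesis holds.

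## 1 Introduction

Positive higher-order logic programs have two extensional semantics, both defined by iterating an immediate consequence operator. Wadge's operator [16] acts on relations, and Bezem's [3] acts on the ground instantiation of the program. Charalambidis, Rondogiannis and Symeonidou [8] showed that the two least fixed-points agree on the ground atoms of every definitional program. They regard the way in which the fixed-points are built as the main difference between the approaches, and in their running example Wadge's construction takes one step while Bezem's takes infinitely many.

It is natural to ask whether their theorem extends from the results of the two constructions to their lengths. Bezem's construction always ends by step $\omega$. So does the variant of Wadge's construction in [6], which uses a non-standard notion of application. The semantics of [8] uses all monotonic relations with ordinary application, as does the monotone semantics of higher-order Horn clauses [5]. Ong and Wagner [14] pointed out that the operator associated with such clauses need not be continuous, and proved a weaker property that suffices for closed goals. To our knowledge, the number of steps that it needs, its *closure ordinal*, has not been determined. Counting tuples bounds it by $\beth_{k-1}^+$ for programs of order $k\ge1$.

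In this paper we answer the question for finite definitional programs under the semantics of [8].

- The closure ordinal is at most $\omega$ up to order two, and at most $\beth_{k-3}^+$ at order $k\ge3$ (Theorem 1).
- Over an infinite Herbrand universe, a least fixed-point predicate of order $k\ge 3$ needs $\beth_{k-3}^+$ steps in *every* program that defines it (Theorem 2).
- For $k\ge3$, the closure ordinals of programs of order at most $k$ are exactly the ordinals $\alpha\le\beth_{k-3}^+$ with the following property: for some first-order sentence about a linear order, $\alpha$ is the supremum of the lengths of the well-ordered initial segments of its models (Theorem 3).

Closure ordinals have been studied for first-order inductive definitions [2], for the downward iteration of classical logic programs [4], and for the modal $\mu$-calculus, where all ordinals below $\omega^2$ [10] and also $\omega_1$ [11] are known to occur. A logic program, however, has neither negation nor universal quantification, and it cannot choose its arguments. Our main construction shows that it can nevertheless confine its long computations to arguments that encode models of a given sentence.

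Section 2 explains the ideas through examples, and Section 3 fixes the definitions. Section 4 finds the largest closure ordinal of each order. Section 5 proves the characterization and derives its consequences, and Section 6 discusses the scope of the results.

## 2 An Intuitive Overview

Long iterations arise because the monotonic domains contain relations that no program defines.

**Example 1.** Consider the program:

```
nat(0).
nat(s(X)) :- nat(X).
p(F) :- F(nat).
```

The relation $\forall$, which holds only of the set of all numerals, is monotonic, so it is a possible value of `F`. Since `nat` is completed at step $\omega$, the predicate `p` becomes true of $\forall$ at step $\omega+1$. The ground instantiation never mentions this argument. □

**Example 2.** The following clause defines a least fixed-point operator:

```
fix(G)(X) :- G(fix(G))(X).
```

Let `X` range over the numerals. For any well-ordering of the numerals, `G` can be the map that sends a set to the set of elements all of whose predecessors it contains. Thus every countable number of steps is needed for some `G`, and the program takes at least $\omega_1$ steps. □

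To obtain a prescribed ordinal, we must prevent unintended arguments from running for too long.

**Example 3.** Let `neq` denote inequality of numerals. A monotonic `F` equals $\forall$ exactly when it passes two tests: `F(nat)` is true, and `F(neq(X))` is false for every `X`. A program can wait for the first test to succeed. It cannot wait for a falsehood, but it can make its main predicate true everywhere as soon as some `F(neq(X))` is true. The iteration on such an `F` then ends at once. □

In Section 5 we extend these two tests to quantifiers over uncountable sets. An argument that passes them may behave arbitrarily outside some set that depends on the argument. We arrange that it acts as an exact quantifier over that set.

## 3 Definitional Programs and their Closure Ordinals

We work in ZFC. As usual, $\beth_0=\aleph_0$, $\beth_{j+1}=2^{\beth_j}$, and $\kappa^+$ is the least cardinal above $\kappa$.

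### 3.1 Syntax

Predicate types $\pi$ and argument types $\rho$ are given by $\pi::=o\mid\rho\to\pi$ and $\rho::=\iota\mid\pi$. The types $\iota$ and $o$ have *order* $0$. For $n\ge1$, the order of $\rho_1\to\cdots\to\rho_n\to o$ is one more than the largest order of a $\rho_i$.

Terms are formed from variables, constants and first-order function symbols by well-typed application. An atom is a term of type $o$ or an equation $\mathsf E\approx\mathsf E'$ between terms of type $\iota$.

**Definition 1.** A *definitional clause* has the form $\mathsf p\,\mathsf V_1\cdots\mathsf V_n\leftarrow\mathsf B_1,\dots,\mathsf B_r$. Here $\mathsf p$ is a predicate constant, the $\mathsf V_i$ are distinct variables, the head and the $\mathsf B_j$ are atoms, and every other variable of the clause has type $\iota$. A *program* is a finite set of such clauses. Its *order* is the largest order of its predicate constants.

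We regard a finite list of individual constants and function symbols, with at least one constant, as part of the program. They generate the countable *Herbrand universe* $U$.

### 3.2 Semantics

Let $[\![\iota]\!]=U$ with the discrete order, and let $[\![o]\!]=\{\mathit{false}<\mathit{true}\}$. Let $[\![\rho\to\pi]\!]$ consist of all monotonic functions from $[\![\rho]\!]$ to $[\![\pi]\!]$, ordered pointwise by $\sqsubseteq$. Each $[\![\pi]\!]$ is a complete lattice with pointwise least upper bounds (lubs). A type of order $j$ has at most $\beth_j$ elements.

An interpretation $I$ assigns to each predicate constant an element of its type, and a state $s$ does the same for variables. The value $[\![\mathsf E]\!]_s(I)$ is computed with ordinary application, and it is monotonic in $I$ and $s$.

Wadge's operator is defined as follows: $T_{\mathsf P}(I)(\mathsf p)\,\bar d$ is true iff the body of some clause for $\mathsf p$ is true under $I$ in some state that gives the formal parameters the values $\bar d$. Its least fixed-point $M_{\mathsf P}$ is the minimum Herbrand model of $\mathsf P$.

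**Definition 2.** For a monotonic map $\Phi$ on a complete lattice, put $\Phi^\alpha=\bigsqcup_{\beta<\alpha}\Phi(\Phi^\beta)$. Let $\mathrm{cl}(\Phi)$ be the least $\alpha$ with $\Phi^\alpha=\mathit{lfp}(\Phi)$. For a program $\mathsf P$ we write $I_\alpha=T_{\mathsf P}^\alpha$, and we call $\mathrm{cl}(\mathsf P)=\mathrm{cl}(T_{\mathsf P})$ its *closure ordinal*.

Bezem's operator is the usual operator of the propositional program formed by all ground instances of the clauses. Since bodies are finite, it closes by step $\omega$.

## 4 The Largest Closure Ordinal of each Order

### 4.1 The Upper Bound

The idea is to instantiate the program with a small set of semantic objects and to wait until the resulting atoms stop changing. A logical relation, in the style of Plotkin's adequacy proof [15], shows that nothing is lost. The saving of two orders over the counting bound resembles a familiar feature of Kleene's recursion in higher types [12].

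**Theorem 1.** *Let $\mathsf P$ have order at most $k$. If $k\le2$, then $\mathrm{cl}(\mathsf P)\le\omega$. If $k\ge3$, then $\mathrm{cl}(\mathsf P)\le\beth_{k-3}^+$.*

*Proof.* The case $k\le2$ is the usual continuity argument. Call a predicate value continuous if it preserves lubs of increasing sequences of argument tuples. Predicate values of order at most one are continuous, since their arguments lie in discrete or finite posets. Hence the values of all predicate variables of $\mathsf P$ are continuous.

Take increasing sequences of states $s_n$ and of interpretations $J_n$ with continuous predicates. Induction on the terms $\mathsf E$ of $\mathsf P$ gives
$$[\![\mathsf E]\!]_{\bigsqcup s_n}(\textstyle\bigsqcup J_n)=\bigsqcup_n[\![\mathsf E]\!]_{s_n}(J_n).$$
Finite conjunctions and existential quantifiers also commute with these lubs. With $J_n$ constant, this shows that $T_{\mathsf P}$ preserves continuity of predicates. With $J_n=I_n$, it then gives $T_{\mathsf P}(I_\omega)=I_\omega$.

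Now let $k\ge3$ and $\kappa=\beth_{k-3}$, and suppose that $M_{\mathsf P}(\mathsf p)\,\bar d$ is true. Add a name for each $d_i$ of predicate type and for each element of each predicate type of order at most $k-3$. A name denotes the same element in all interpretations.

There are at most $\kappa$ ground atoms in the extended language, and the value of each changes at most once along the sequence $(I_\alpha)$. So for some $\alpha<\kappa^+$, the interpretations $I_\alpha$ and $I_{\alpha+1}$ agree on all of them. For a ground expression $\mathsf E$, write $|\mathsf E|=[\![\mathsf E]\!](I_\alpha)$. If the body of a ground instance of a clause is true under $I_\alpha$, its head is true under $I_{\alpha+1}$ by monotonicity, and hence under $I_\alpha$. Thus

$$|\cdot|\ \text{ satisfies every ground instance of every clause.}\tag{1}$$

Define a relation $d\lhd\mathsf E$ between elements and ground terms of the same type. At $\iota$ it is equality, and at $o$ it means $d\le|\mathsf E|$. At $\rho\to\pi$ it means that $d\,e\lhd\mathsf E\,\mathsf E'$ whenever $e\lhd\mathsf E'$. We claim:

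- (a) at types of order at most $k-2$, $d\lhd\mathsf E$ implies $d\sqsubseteq|\mathsf E|$;
- (b) at types of order at most $k-1$, $d\sqsubseteq|\mathsf E|$ implies $d\lhd\mathsf E$.

We use induction on the type, the base types being immediate. For (a), take any arguments $\bar c$ for $d$. Each $c_i$ has order at most $k-3$, so it is denoted by a ground term $\mathsf C_i$, and $c_i\lhd\mathsf C_i$ by (b). Hence $d\,\bar c\le|\mathsf E\,\bar{\mathsf C}|=|\mathsf E|\,\bar c$. For (b), let $e_i\lhd\mathsf E_i$ for all $i$. Then $e_i\sqsubseteq|\mathsf E_i|$ by (a), so $d\,\bar e\le|\mathsf E\,\bar{\mathsf E}|$ by monotonicity.

Next, suppose that $I(\mathsf q)\lhd\mathsf q$ for all predicate constants $\mathsf q$ of $\mathsf P$. Let $e_i\lhd\mathsf E_i$, and let a clause and a state $s$ witness that $T_{\mathsf P}(I)(\mathsf q)\,\bar e$ is true. Let $\theta$ replace the formal parameters by the $\mathsf E_i$, and the other variables by their values in $s$. Induction on terms gives $[\![\mathsf B]\!]_s(I)\le|\mathsf B\theta|$ for each body atom $\mathsf B$. So $|\mathsf q\,\bar{\mathsf E}|$ is true by (1), which proves $T_{\mathsf P}(I)(\mathsf q)\lhd\mathsf q$.

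The set $\{d:d\lhd\mathsf q\}$ is closed under arbitrary lubs, so transfinite induction gives $M_{\mathsf P}(\mathsf p)\lhd\mathsf p$. By (b), each $d_i$ is related to its name. Therefore $I_\alpha(\mathsf p)\,\bar d$ is true. Since $\mathsf p$ and $\bar d$ were arbitrary, $I_{\kappa^+}=M_{\mathsf P}$. □

### 4.2 A Lower Bound for All Equivalent Programs

Let $U$ be infinite, and let $0,1$ be two of its elements. Define
$$\tau_0=\iota,\qquad \tau_{j+1}=\iota\to\tau_j\to o,$$
so that $\tau_j$ has order $j$.

Given an antichain $X\subseteq[\![\tau_j]\!]$ and $C\subseteq X$, define $[C]\in[\![\tau_{j+1}]\!]$ as follows. The value $[C]\,i\,x$ is true iff either $i=0$ and $x$ is above a member of $C$, or $i=1$ and $x$ is above a member of $X\setminus C$. The elements $[C]$ are pairwise incomparable. Starting from $U$, we obtain an antichain of cardinality $\beth_j$ in each $[\![\tau_j]\!]$.

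Fix $m\ge0$, $\tau=\tau_m$, $\kappa=\beth_m$, and an antichain $X\subseteq[\![\tau]\!]$ of cardinality $\kappa$. The clause
$$\mathsf{fix}\ \mathsf G\ \mathsf V\leftarrow\mathsf G\,(\mathsf{fix}\ \mathsf G)\ \mathsf V,\qquad \mathsf G:(\tau\to o)\to\tau\to o,\quad \mathsf V:\tau,$$
has order $m+3$. It satisfies $I_\alpha(\mathsf{fix})\,\Phi=\Phi^\alpha$, so it defines the map $\mathit{lfp}$.

We show that no program defines this map faster. The argument adapts the classical diagonalization against Borel codes.

**Definition 3.** Let $\mathcal B$ be the least class of Boolean functions of a set $z\subseteq X$ that contains the literals "$v\in z$" and "$v\notin z$" for $v\in X$, and is closed under conjunctions and disjunctions of at most $\kappa$ members. A family $(d_z)_{z\subseteq X}$ of elements of one type is *measurable* in the following cases:

- the type is $\iota$ and the family is constant;
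- the type is $o$ and $z\mapsto d_z$ belongs to $\mathcal B$;
- the type is $\rho\to\pi$ and $(d_z\,e_z)$ is measurable for every measurable $(e_z)$ of type $\rho$.

**Lemma 1.**

1. *At types of order at most $m$, constant families are measurable. Moreover, $z\mapsto(c\sqsubseteq e_z)$ belongs to $\mathcal B$ for every element $c$ and measurable family $(e_z)$ of such a type.*
2. *For every program with universe $U$, every predicate constant $\mathsf q$ of it, and every $\alpha<\kappa^+$, the constant family $I_\alpha(\mathsf q)$ is measurable.*

*Proof.* We prove both assertions of part 1 by induction on the type. The base types are immediate. At other types,
$$(c\sqsubseteq e_z)=\bigwedge_{\bar b\,:\,c\,\bar b}e_z\,\bar b,\qquad\quad d\,e^1_z\cdots e^n_z=\bigvee_{\bar c\,:\,d\,\bar c}\ \bigwedge_i\,(c_i\sqsubseteq e^i_z).$$
Both index sets have at most $\kappa$ members, and the induction hypothesis applies to the argument types.

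For part 2, suppose that the predicates of $I$ are measurable as constant families. By induction on terms, giving measurable values to the variables gives a measurable value to every term and atom. So $T_{\mathsf P}(I)(\mathsf q)$, applied to measurable arguments, is a countable disjunction of finite conjunctions of members of $\mathcal B$. It is therefore measurable. Lubs of at most $\kappa$ measurable families are measurable, so the claim follows by induction on $\alpha$. □

**Theorem 2.** *Let $k=m+3$. Let $\mathsf Q$ be a program of any order over the infinite universe $U$, with a predicate constant $\mathsf q$ such that $M_{\mathsf Q}(\mathsf q)$ is the map $\mathit{lfp}$ above. Then $I_\alpha(\mathsf q)\ne M_{\mathsf Q}(\mathsf q)$ for all $\alpha<\beth_{k-3}^+$. In particular, the clause for $\mathsf{fix}$ has closure ordinal exactly $\beth_{k-3}^+$.*

*Proof.* Fix an injection $\langle\cdot,\cdot,\cdot\rangle$ from $\{+,-,\vee,\wedge\}\times X\times X$ into $X$. For $z\subseteq X$, $f\in[\![\tau\to o]\!]$ and $u\in X$, let $g_z(f,u)$ be true iff one of the following holds, where $v$ ranges over $X$:

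- for some $v$, $\langle+,u,v\rangle\in z$ and $v\in z$;
- for some $v$, $\langle-,u,v\rangle\in z$ and $v\notin z$;
- for some $v$, $\langle\vee,u,v\rangle\in z$ and $f\,v$;
- $\langle\wedge,u,u\rangle\in z$, and for all $v\ne u$, either $\langle\wedge,u,v\rangle\notin z$ or $f\,v$.

Put
$$\Phi_z\,f\,x=\bigvee_{u\in X}\big((u\sqsubseteq x)\wedge g_z(f,u)\big).$$
This is monotonic in $f$ and $x$, and it equals $g_z(f,x)$ when $x\in X$. By Lemma 1(1), the family $(\Phi_z)$ is measurable.

Suppose that $I_\alpha(\mathsf q)=M_{\mathsf Q}(\mathsf q)$ for some $\alpha<\kappa^+$, and fix $r\in X$. By Lemma 1, the function $W(z)=\mathit{lfp}(\Phi_z)\,r$ belongs to $\mathcal B$. By De Morgan's laws, so does $\neg W$. Hence $\neg W$ is computed by a well-founded tree of conjunctions, disjunctions and literals with at most $\kappa$ nodes. Name its nodes by distinct elements of $X$, giving the root the name $r$.

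Let $z$ be the description of this tree, consisting of:

- $\langle+,u,v\rangle$ or $\langle-,u,v\rangle$, when node $u$ is the positive or negative literal on $v$;
- $\langle\vee,u,v\rangle$, when $u$ is a disjunction and $v$ is a child of $u$;
- $\langle\wedge,u,v\rangle$, when $u$ is a conjunction and $v$ is $u$ or a child of $u$.

By induction on the tree, every fixed-point of $\Phi_z$ gives each node its value on the input $z$. At the root this says $W(z)=\neg W(z)$, a contradiction. The last assertion follows using Theorem 1. □

## 5 The Characterization of the Closure Ordinals

We now determine which ordinals below the maximum occur.

**Definition 4.** Let $\varphi$ be a first-order sentence, with equality, which implies that a binary relation $<$ is a linear order on a unary predicate $O$ and relates no other elements. For a model $\mathfrak A$ of $\varphi$, let $\mathrm{wo}(\mathfrak A)$ be the length of the largest well-ordered initial segment of $(O,<)$. An ordinal $\alpha$ is a *first-order bound* if, for some such $\varphi$,
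$$\alpha=\sup\{\mathrm{wo}(\mathfrak A):\mathfrak A\models\varphi\}.$$

The order need not be a well-order. We call an element of $O$ a *limit* if it is not the first element and has no immediate predecessor.

### 5.1 From Programs to Sentences

We use the semantic extensions of [8], with an abstract structure in place of the ground terms.

Given $\mathsf P$, let $\Theta$ be the least set of types that contains $\iota$, $o$ and the types of its predicate constants, and that contains $\rho$ and $\pi$ whenever it contains $\rho\to\pi$. This set is finite.

**Definition 5.** A *frame* consists of sets $A_\rho$ for $\rho\in\Theta$, with $A_\iota=U$ and $A_o=[\![o]\!]$, and application maps $A_{\rho\to\pi}\times A_\rho\to A_\pi$. Let $\preceq$ be equality at $\iota$, $\le$ at $o$, and the pointwise preorder at other types. We require that $a\preceq a'$ implies $b\,a\preceq b\,a'$.

For $d\in[\![\rho]\!]$ and $a\in A_\rho$, the relation $d\rhd a$ is equality at base types. At other types it means that $d\,e\rhd a\,b$ whenever $e\rhd b$.

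The next lemma and its proof are those of [8, Lemma 5], restated for frames.

**Lemma 2.** *For each element $a$ of a frame there is a $d$ with $d\rhd a$. Moreover, if $d\rhd a$, $d'\rhd a'$ and $d\sqsubseteq d'$, then $a\preceq a'$.*

*Proof.* We use induction on the type, the base types being trivial. Given $a$, let $d\,\bar e$ be true iff there are $c_i\rhd a_i$ with $c_i\sqsubseteq e_i$ for all $i$ and $a\,\bar a$ true. Then $d$ is monotonic.

Let $e_i\rhd b_i$. If $a\,\bar b$ is true, so is $d\,\bar e$. If $d\,\bar e$ is true, its witnesses satisfy $a_i\preceq b_i$ by the induction hypothesis, so $a\,\bar b$ is true. Hence $d\rhd a$.

For the second assertion, take any arguments $\bar b$ and choose $e_i\rhd b_i$. Then $a\,\bar b=d\,\bar e\le d'\,\bar e=a'\,\bar b$. □

**Lemma 3.** *The closure ordinal of every program is a first-order bound.*

*Proof.* A finite ordinal is obtained by specifying the size of $O$. The ordinal $\omega$ is obtained by saying that $O$ has no limit. So assume $\mathrm{cl}(\mathsf P)>\omega$.

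Let $\varphi$ have sorts $O$ and $A_\rho$ for $\rho\in\Theta$, coded by unary predicates. Besides the order axioms, it states the following.

1. $A_o$ consists of the two truth values, and application satisfies the monotonicity requirement of Definition 5.
2. On $A_\iota$, the function symbols are injective and have disjoint ranges. The individual constants are distinct and are exactly the elements outside these ranges.
3. A map $h:A_\iota\to O$ satisfies $h(t_i)<h(\mathsf f\,t_1\cdots t_n)$ for all function symbols $\mathsf f$, and no element $\le h(t)$ is a limit.
4. For each predicate constant $\mathsf p$ there are maps $\ell\mapsto J_\ell(\mathsf p)$ and $\ell\mapsto K_\ell(\mathsf p)$ from $O$ to the sort of $\mathsf p$. The value $J_\ell(\mathsf p)\,\bar a$ is true iff $K_{\ell'}(\mathsf p)\,\bar a$ is true for some $\ell'<\ell$. The value $K_\ell(\mathsf p)\,\bar a$ is true iff some clause for $\mathsf p$ has a true body under $J_\ell$, with parameters $\bar a$ and some values in $A_\iota$ for its other variables.
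5. For each $\ell\in O$ there are $\mathsf p$ and $\bar a$ with $K_\ell(\mathsf p)\,\bar a$ true and $J_\ell(\mathsf p)\,\bar a$ false.

The full domains form a model, with $O=\mathrm{cl}(\mathsf P)$, $J_\alpha=I_\alpha$, $K_\alpha=I_{\alpha+1}$, and $h$ the depth of a term. It remains to prove $\mathrm{wo}(\mathfrak A)\le\mathrm{cl}(\mathsf P)$ for every model $\mathfrak A$. We may assume $\mathrm{wo}(\mathfrak A)>\omega$, and we identify the well-ordered initial segment with its length.

The element $\omega$ is a limit, so $h$ takes finite values. Conditions 2 and 3 then identify $A_\iota$ with $U$, and $\mathfrak A$ is a frame. We claim that for all $\alpha<\mathrm{wo}(\mathfrak A)$ and all $\mathsf p$,
$$I_\alpha(\mathsf p)\rhd J_\alpha(\mathsf p)\qquad\text{and}\qquad I_{\alpha+1}(\mathsf p)\rhd K_\alpha(\mathsf p).$$
We use induction on $\alpha$. The first relation follows from the second at earlier stages, because both sides are pointwise lubs. For the second, take related arguments. By the first relation and induction on terms, each body atom has the same value on both sides. The additional variables range over $U$ on both sides, so the two results agree.

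Now take $\mathsf p$ and $\bar a$ as in condition 5, and choose $d_i\rhd a_i$ by Lemma 2. Then $I_{\alpha+1}(\mathsf p)\,\bar d\ne I_\alpha(\mathsf p)\,\bar d$. Hence $\alpha<\mathrm{cl}(\mathsf P)$. □

### 5.2 Certified Quantifiers

From now on the programs that we construct have the numerals, generated by $0$ and $\mathsf s$, as their universe, and $1$ stands for $\mathsf s\,0$. Inequality is defined, in $\omega$ steps, by
$$\begin{aligned}
\mathsf{neq}\ \mathsf V\ \mathsf V'&\leftarrow\mathsf V\approx0,\ \mathsf V'\approx\mathsf s\,\mathsf Z\\
\mathsf{neq}\ \mathsf V\ \mathsf V'&\leftarrow\mathsf V\approx\mathsf s\,\mathsf Z,\ \mathsf V'\approx0\\
\mathsf{neq}\ \mathsf V\ \mathsf V'&\leftarrow\mathsf V\approx\mathsf s\,\mathsf Z,\ \mathsf V'\approx\mathsf s\,\mathsf Z',\ \mathsf{neq}\ \mathsf Z\ \mathsf Z'.
\end{aligned}$$

*Positive expressions* are formed from variables, individual terms, equations and $\mathsf{neq}$. The operations are application, $\lambda$-abstraction of expressions of predicate type, $\wedge$, $\vee$, and $\exists$ over $\iota$. They have their usual meaning in the monotonic domains, and they serve only as abbreviations.

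**Lemma 4.** *Let $k\ge1$, and let $e$ be a closed positive expression of predicate type whose variables have order at most $k-1$. Then $e$ is the meaning of a constant in a program of order at most $k$ with closure ordinal less than $\omega\cdot2$.*

*Proof.* This is $\lambda$-lifting. For each subexpression of predicate type, introduce a constant whose parameters are the free variables of the subexpression, followed by its arguments. All these parameters have order at most $k-1$.

A disjunction is defined by two clauses and every other construct by one, using the constants of the immediate subexpressions. An existential quantifier becomes an additional individual variable. Only $\mathsf{neq}$ is recursive, so every constant has its final value by stage $\omega+n$ for some finite $n$. □

**Definition 6.** A *quantifier system* for a type $\tau$ consists of a finite list $\bar W$ of variables and positive expressions
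$$\mathit{Yes},\mathit{No}:o,\qquad \mathit{All},\mathit{Ex}:(\tau\to o)\to o,\qquad \mathit{Eq},\mathit{Neq}:\tau\to\tau\to o$$
whose free variables are in $\bar W$. An assignment $w$ to $\bar W$ is *accepted* if it makes $\mathit{Yes}$ true and $\mathit{No}$ false. We require every accepted $w$ to *describe* a set $X\subseteq[\![\tau]\!]$, possibly empty, in the following sense. Under $w$:

- for every $f\in[\![\tau\to o]\!]$, we have $\mathit{All}\,f=\bigwedge_{x\in X}f\,x$ and $\mathit{Ex}\,f=\bigvee_{x\in X}f\,x$;
- on $X$, the relations $\mathit{Eq}$ and $\mathit{Neq}$ are equality and inequality.

Since $\mathit{Eq}$ is monotonic, a described set is an antichain. The next lemma is the main step of the construction.

**Lemma 5.** *For every $j$ there is a quantifier system for $\tau_j$, all of whose variables have order at most $j+2$, in which some accepted assignment describes a set of cardinality $\beth_j$.*

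*Proof.* For $j=0$, use one variable $F:(\iota\to o)\to o$ and put
$$\mathit{Yes}=F(\lambda x.\,x\approx x),\quad \mathit{No}=\exists x.\,F(\mathsf{neq}\ x),\quad \mathit{All}=F,\quad \mathit{Ex}=\lambda f.\,\exists x.\,f\,x.$$
Take $\approx$ for $\mathit{Eq}$ and $\mathsf{neq}$ for $\mathit{Neq}$. Every proper subset of $U$ is contained in some $\mathsf{neq}\ x$. So the unique accepted value of $F$ is $\forall$, and it describes $U$.

Given a system for $\tau_j$, add variables $G,H:(\tau_{j+1}\to o)\to o$, which have order $j+3$. For $y,z:\tau_{j+1}$ and $f:\tau_{j+1}\to o$, define
$$\begin{aligned}
\mathit{Eq}'\,y\,z&=\mathit{All}\big(\lambda x.\,(y\,0\,x\wedge z\,0\,x)\vee(y\,1\,x\wedge z\,1\,x)\big)\\
\mathit{Neq}'\,y\,z&=\mathit{Ex}\big(\lambda x.\,(y\,0\,x\wedge z\,1\,x)\vee(y\,1\,x\wedge z\,0\,x)\big)\\
\nu\,y&=\lambda i.\lambda x.\,(i\approx0\vee i\approx1)\wedge\mathit{Ex}(\lambda u.\,\mathit{Eq}\,x\,u\wedge y\,i\,u)\\
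D\,y&=\mathit{Eq}'\,y\,y\wedge H(\mathit{Eq}'\,y)\\
B\,y&=\mathit{Neq}'\,y\,y\vee G(\mathit{Neq}'\,y)\\
f^*&=\lambda y.\,D\,y\wedge(B\,y\vee f(\nu\,y)).
\end{aligned}$$
The new system consists of $\mathit{Eq}'$, $\mathit{Neq}'$ and
$$\begin{aligned}
\mathit{Yes}'&=\mathit{Yes}\wedge G\,D, &\mathit{All}'&=\lambda f.\,G\,f^*,\\
\mathit{No}'&=\mathit{No}\vee H(\lambda y.\,D\,y\wedge B\,y), &\mathit{Ex}'&=\lambda f.\,H\,f^*.
\end{aligned}$$

Consider an assignment whose old part is accepted and describes $X$. The *trace* of $y$ is the pair $(y_0,y_1)$, where $y_i=\{x\in X:y\,i\,x\}$. We order traces by componentwise inclusion. Call $y$ a *partition* if $y_0$ and $y_1$ are complementary in $X$. The definitions give the following facts.

- (i) $y$ is a partition iff $\mathit{Eq}'\,y\,y$ is true and $\mathit{Neq}'\,y\,y$ is false.
- (ii) The values $\nu\,y$, $D\,y$, $B\,y$ and $f^*y$ depend only on the trace of $y$, and do so monotonically. Also, $\nu\,y$ has the same trace as $y$.
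- (iii) Let $y$ be a partition. Then $\mathit{Eq}'\,y\,z$ is true iff the trace of $z$ contains that of $y$. Also, $\mathit{Neq}'\,y\,z$ is false iff the trace of $z$ is contained in that of $y$.

Put
$$Y=\{y: D\,y\text{ is true and }B\,y\text{ is false}\},\qquad X'=\{\nu\,y:y\in Y\}.$$
By (i) and (ii), the members of $X'$ are partitions with distinct traces. So by (iii), $\mathit{Eq}'$ and $\mathit{Neq}'$ are equality and inequality on $X'$. Note that $f^*y=f(\nu\,y)$ for $y\in Y$, whereas $f^*y=D\,y=D\,y\wedge B\,y$ for $y\notin Y$.

Suppose that the whole assignment is accepted. We check the two quantifiers.

- If $f$ is true throughout $X'$, then $f^*=D$. So $G\,f^*$ is true, by $\mathit{Yes}'$.
- If $f(\nu\,y)$ is false for some $y\in Y$, then $f^*y$ is false. By (ii) and (iii), $f^*\sqsubseteq\mathit{Neq}'\,y$. Since $B\,y$ is false, $G(\mathit{Neq}'\,y)$ is false. So $G\,f^*$ is false.
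- If $f$ is false throughout $X'$, then $f^*=\lambda y.\,D\,y\wedge B\,y$. So $H\,f^*$ is false, because $\mathit{No}'$ is false.
- If $f(\nu\,y)$ is true for some $y\in Y$, then $f^*y$ is true. By (ii) and (iii), $\mathit{Eq}'\,y\sqsubseteq f^*$. Since $D\,y$ is true, $H(\mathit{Eq}'\,y)$ is true. So $H\,f^*$ is true.

Thus the assignment describes $X'$.

Finally, choose the old part so that $|X|=\beth_j$. Let $G$ and $H$ be universal and existential quantification over the set of all partitions. For every partition $y$, fact (i) shows that $D\,y$ is true and $B\,y$ is false. Hence the assignment is accepted, and $Y$ is the set of all partitions. For each $C\subseteq X$, the element $[C]$ of Section 4.2 has trace $(C,X\setminus C)$. Therefore $|X'|=\beth_{j+1}$. □

### 5.3 From Sentences to Programs

The auxiliary predicates cause a delay of less than $\omega\cdot2$ steps. This delay is absorbed by ordinals from $\omega^2$ on, and we treat the smaller ordinals separately.

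**Lemma 6.** *Every ordinal $\omega\cdot a+n<\omega^2$ is the closure ordinal of a program of order at most three.*

*Proof.* For the ordinal $0$, use $\mathsf p\leftarrow\mathsf p$. Otherwise use the following clauses, with $\mathsf F:(\iota\to o)\to o$:
$$\begin{aligned}
\mathsf c_1\,\mathsf F\,\mathsf V&\leftarrow\mathsf V\approx0\\
\mathsf c_{i+1}\,\mathsf F\,\mathsf V&\leftarrow\mathsf V\approx0,\ \mathsf F(\mathsf c_i\,\mathsf F)&&(1\le i<a)\\
\mathsf c_i\,\mathsf F\,\mathsf V&\leftarrow\mathsf V\approx\mathsf s\,\mathsf Z,\ \mathsf c_i\,\mathsf F\,\mathsf Z&&(1\le i\le a)\\
\mathsf r_1\,\mathsf F&\leftarrow\mathsf F(\mathsf c_a\,\mathsf F)\\
\mathsf r_{j+1}\,\mathsf F&\leftarrow\mathsf r_j\,\mathsf F&&(1\le j<n).
\end{aligned}$$
If $n=0$, omit the $\mathsf r_j$. If $a=0$, omit the $\mathsf c_i$ and give $\mathsf r_1$ an empty body.

By induction, $\mathsf c_i$ has its final value by stage $\omega\cdot i$, and $\mathsf r_j$ by stage $\omega\cdot a+j$. For $\mathsf F=\forall$, the predicate $\mathsf c_i$ acquires the numeral $t$ exactly at stage $\omega\cdot(i-1)+t+1$, and $\mathsf r_j$ becomes true exactly at stage $\omega\cdot a+j$. □

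We can now prove the characterization.

**Theorem 3.** *Let $k\ge3$. An ordinal $\alpha$ is the closure ordinal of a finite definitional program of order at most $k$ if and only if $\alpha$ is a first-order bound and $\alpha\le\beth_{k-3}^+$.*

*Proof.* Necessity follows from Theorem 1 and Lemma 3. For sufficiency, put $m=k-3$, $\kappa=\beth_m$ and $\tau=\tau_m$. Let $\varphi$ witness that $\alpha\le\kappa^+$ is a first-order bound. By Lemma 6 we may assume $\alpha\ge\omega^2$.

We may take $\varphi$ to be relational, with symbols of positive arity. By relativizing it to a new unary predicate, asserted to be nonempty and to contain $O$, we may also assume that any model can be enlarged by new elements without changing its order.

For $\beta<\alpha$, choose a model with $\mathrm{wo}>\beta$. Take an elementary submodel of cardinality at most $\kappa$ containing the first $\beta+1$ elements of $O$, and enlarge it. This shows that
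$$\alpha=\sup\{\mathrm{wo}(\mathfrak A):\mathfrak A\models\varphi,\ |\mathfrak A|=\kappa\}.\tag{2}$$

Take the quantifier system for $\tau$ from Lemma 5. For each $r$-ary symbol $R$ of $\varphi$, extend $\bar W$ by variables $R^+$ and $R^-$ with $r$ arguments of type $\tau$.

Put $\varphi$ in negation normal form and translate it into a positive expression $\varphi^+$. Replace $R$ and $\neg R$ by $R^+$ and $R^-$, replace $=$ and $\ne$ by $\mathit{Eq}$ and $\mathit{Neq}$, and replace the quantifiers by $\mathit{All}$ and $\mathit{Ex}$. Writing $\mathit{All}\,\bar x$ and $\mathit{Ex}\,\bar x$ for iterated quantifiers, define
$$\begin{aligned}
\mathit{Yes}^*&=\mathit{Yes}\wedge\varphi^+\wedge\bigwedge_R\mathit{All}\,\bar x.\,(R^+\bar x\vee R^-\bar x),\\
\mathit{No}^*&=\mathit{No}\vee\bigvee_R\mathit{Ex}\,\bar x.\,(R^+\bar x\wedge R^-\bar x).
\end{aligned}$$
Call an assignment $w$ *good* if it makes $\mathit{Yes}^*$ true and $\mathit{No}^*$ false.

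A good assignment describes a set $X$ on which each pair $R^+,R^-$ is complementary. By induction on formulas, the restrictions of the $R^+$ make $X$ a model $\mathfrak A_w$ of $\varphi$.

Conversely, every model of cardinality $\kappa$ is isomorphic to some $\mathfrak A_w$. Indeed, choose an accepted assignment describing a set $X$ of cardinality $\kappa$, and transport the model to $X$. Let $R^+$ and $R^-$ be the upward closures of $R$ and of $X^r\setminus R$. These have the intended restrictions because $X$ is an antichain.

By Lemma 4 there is a program of order at most $k$ in which a constant $\mathsf{step}$ denotes
$$\lambda\bar W.\lambda f.\lambda x.\ \mathit{Yes}^*\wedge\Big(\mathit{No}^*\vee\mathit{Ex}\big(\lambda u.\,\mathit{Eq}\,x\,u\wedge O^+u\wedge\mathit{All}(\lambda v.\,({<^-}\,v\,u)\vee f\,v)\big)\Big).$$
Its closure ordinal $\gamma$ is less than $\omega\cdot2$. Let $\mathsf P$ be this program together with the clause
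$$\mathsf{run}\ \bar W\ \mathsf V\leftarrow\mathsf{step}\ \bar W\ (\mathsf{run}\ \bar W)\ \mathsf V.$$
Then $\mathsf P$ has order at most $k$.

Let $\Phi_w=M_{\mathsf P}(\mathsf{step})\,w$. If $w$ is not good, $\Phi_w$ is a constant map, so $\mathrm{cl}(\Phi_w)\le1$.

If $w$ is good, $\Phi_w\,f\,x$ says that $\mathit{Eq}\,x\,u$ holds for some $u\in O$ all of whose predecessors in $\mathfrak A_w$ satisfy $f$. By induction on $\beta$, the value $\Phi_w^\beta\,x$ is true iff $\mathit{Eq}\,x\,u$ holds for one of the first $\min(\beta,\mathrm{wo}(\mathfrak A_w))$ elements $u$ of $O$. Since $\mathit{Eq}$ is equality on $X$, it follows that $\mathrm{cl}(\Phi_w)=\mathrm{wo}(\mathfrak A_w)$. By (2), $\sup_w\mathrm{cl}(\Phi_w)=\alpha$.

The constant $\mathsf{step}$ never exceeds its final value, and it has that value from stage $\gamma$ on. Induction on $\beta$ therefore gives
$$I_\beta(\mathsf{run})\,w\ \sqsubseteq\ \Phi_w^\beta\ \sqsubseteq\ I_{\gamma+\beta}(\mathsf{run})\,w.$$
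In particular, $M_{\mathsf P}(\mathsf{run})\,w=\mathit{lfp}(\Phi_w)$. Since $\gamma+\alpha=\alpha$, the second inequality gives $I_\alpha=M_{\mathsf P}$. For $\beta<\alpha$, choose $w$ with $\mathrm{cl}(\Phi_w)>\beta$. The first inequality then gives $I_\beta\ne M_{\mathsf P}$. Hence $\mathrm{cl}(\mathsf P)=\alpha$. □

### 5.4 Two Consequences

By Theorem 3, the least order (from three on) at which a given closure ordinal occurs depends only on how that ordinal compares with the cardinals $\beth_j^+$. This makes the behavior of programs sensitive to cardinal arithmetic.

**Corollary 1.** *For finite $n\ge1$ and $k\ge3$, the ordinal $\omega_n$ is the closure ordinal of a program of order at most $k$ iff $\omega_n\le\beth_{k-3}^+$. There are two explicit programs of order four whose closure ordinals are $\omega_2$ and $(2^{\aleph_0})^+$. These are equal iff the continuum hypothesis holds.*

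*Proof.* Use constants $c_0,\dots,c_{n-1}$ in $O$, and say that no element below $c_0$ is a limit. For each $i<n$, use a ternary relation to say that the predecessors of each $\ell<c_{i+1}$ inject into the predecessors of $c_i$. For $i=n-1$ this is required of every $\ell\in O$.

The order $\omega_n$, with $c_i=\omega_i$, gives a model. In a model with $\mathrm{wo}>\omega_n$, we would successively obtain $c_i\le\omega_i$ for all $i<n$. Then $\omega_n$ would inject into $\omega_{n-1}$, which is impossible. So $\omega_n$ is a first-order bound, and Theorem 3 applies.

The two programs are those of Theorem 3 for $\omega_2$ and of Theorem 2, both with $k=4$. □

For the countable case, let $\delta^1_2$ be the least ordinal that is not the length of a $\Delta^1_2$ well-ordering of a set of natural numbers. We use the following classical facts. Here $L$ is the constructible universe and KP is Kripke–Platek set theory.

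- Every nonempty $\Pi^1_1$ set of reals has a $\Delta^1_2$ member [13, Chapter 4].
- The countable ordinal $\delta^1_2$ is the least $\sigma$ for which $L_\sigma$ is a $\Sigma_1$-elementary substructure of $L$. Every smaller ordinal is definable in $L$ by a parameter-free $\Sigma_1$ formula [1, Sections V.7–V.8].
- If an ordinal $\gamma$ lies in the well-founded part of a model of KP, the model's $L_\gamma$ is the true one [1, Chapter II].
- The models of a recursively axiomatized theory in a finite vocabulary, with no finite models, are exactly the reducts of the models of a single first-order sentence [9].

**Corollary 2.** *Every countable closure ordinal of a program already occurs at order at most three. These ordinals are all smaller than $\delta^1_2$ and are cofinal in it. In particular, no program has its closure ordinal in the interval $[\delta^1_2,\omega_1)$.*

*Proof.* By Theorem 3, at every order $k\ge3$ the countable closure ordinals are exactly the countable first-order bounds.

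Let $\varphi$ have countable bound $\alpha$, and let the real $x$ code a well-ordering of length $|x|$. The sentence $\varphi$ has a model with $\mathrm{wo}>|x|$ iff it has a countable model in which the predecessors of some element are isomorphic to $x$. This condition is $\Sigma^1_1$ in $x$. So the codes of well-orderings for which it fails form a $\Pi^1_1$ set, which is nonempty because $\alpha$ is countable. A $\Delta^1_2$ member $x$ of this set gives $\alpha\le|x|<\delta^1_2$.

For cofinality, let $\beta<\delta^1_2$ be defined in $L$ by the $\Sigma_1$ formula $\theta$. Let $\psi$ be a $\Sigma_1$ sentence asserting that some $x$ satisfying $\theta$ belongs to a transitive model of KP. It holds in $L$, so there is a least $\gamma\le\delta^1_2$ with $L_\gamma\models\psi$.

Consider the theory consisting of KP and the statement that no level of the constructible hierarchy satisfies $\psi$. Let $O$ be the ordinals, ordered by membership. A transitive model witnessing $\psi$ in $L_\gamma$ contains $\beta$ and has only ordinals below $\gamma$. It is therefore a model of this theory with $\mathrm{wo}>\beta$. No model has $\mathrm{wo}>\gamma$, since its $L_\gamma$ would satisfy $\psi$. Replacing the theory by a single sentence, we obtain a countable first-order bound above $\beta$. □

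## 6 Discussion

The equivalence theorem of [8] cannot be strengthened to a common bound on the lengths of the two constructions beyond order two. From order three on, Bezem's construction still ends by step $\omega$, while Wadge's can take any of the lengths listed in Theorem 3. By Theorem 2, rewriting the program does not in general help.

The long iterations are invisible on ground atoms. An induction on $n$ shows that an atom derived at step $n$ of Bezem's construction is true under $I_n$. By the equivalence theorem, every true ground atom therefore appears at a finite stage of Wadge's construction. The transfinite stages are needed to settle the predicates on all monotonic arguments, and they reflect the choice of domains made in [8]. Our lower bounds do not apply to the semantics of [6]. They also need a function symbol, since otherwise all domains are finite and the questions become complexity-theoretic [7].

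The corresponding problem for the downward iteration of Wadge's operator is not addressed here. Even first-order programs need transfinitely many downward steps [4], and it would be interesting to know whether the higher-order case has a characterization like that of Theorem 3.
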